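# Local Minima and Transition Points: Rescaling One Variable Can Produce Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minima of a function and its transition points of first order form a graph, whose edges depend on the metric used for steepest descent. We ask how much the graph of one fixed function can change if only the unit of one variable is changed. For all $m\ge2$ and $1\le p\le m+1$ we construct a polynomial in three variables whose graph runs through all connected graphs with $p$ nodes and $m$ edges as one variable is rescaled (Theorem A). It has the least possible number of critical points. A quartic in $O(\log m)$ variables can do the same, and this order is optimal (Theorem B). Consequently, the Euclidean gradient flows of quartics in $n$ variables have $2^{2^{\Theta(n)}}$ different graphs.

**Key words:** Global optimization, Local minima, Transition points of first order, Variable metric, Quartic polynomials

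## 1. Introduction and main results

Let $f$ be a smooth function on $\mathbb R^n$ and let $\mathcal R$ be a Riemannian metric, written as a positive definite matrix. The *descent flow* is $\dot x=-\mathcal R^{-1}\nabla f$. The index of a critical point is the number of negative eigenvalues of its Hessian. Nondegenerate critical points of index 1 are called transition points of first order. Exactly two orbits leave such a point; we call them its *branches*. We use the assumptions of Floudas and Jongen [6].

ASSUMPTION A1: All lower level sets of $f$ are compact.

ASSUMPTION A2: There are only finitely many critical points.

ASSUMPTION A3: The Hessian is invertible at every critical point.

ASSUMPTION A4: Every branch converges to a local minimum.

The graph $\Gamma(f,\mathcal R)$ has the local minima as nodes. Each critical point of index 1 contributes an edge, which joins the limits of its two branches. Loops and multiple edges are allowed. It is proved in [6] that this graph is connected. It is also shown there that each connected graph is realized by some smooth function of three variables, built for that graph.

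The numbers of nodes and edges depend on $f$ alone, but the incidences also depend on $\mathcal R$. How much can they change? We allow only the metrics
$$\mathcal R_\lambda=\operatorname{diag}(1,\dots,1,\lambda),\qquad\lambda>0 .$$
Changing $\lambda$ amounts to changing the unit, or the mass, of the last variable.

Fix integers $m\ge2$ and $1\le p\le m+1$, and put $\nu=m-p+1$. We call $f$ *$(p,m)$-universal* if it has the following two properties.

(U1) It satisfies A1–A3, and its critical points are $p$ local minima, $m$ points of index 1 and $\nu$ points of index 2.

(U2) For every connected graph $\Gamma$ with $p$ nodes and $m$ edges there is a nonempty open interval of values $\lambda$, all satisfying $|\lambda-1|<2^{-m^2}$, on which A4 holds and $\Gamma(f,\mathcal R_\lambda)\cong\Gamma$.

By the Morse inequalities, $\nu$ points of index 2 are necessary. By connectedness, no metric can produce a graph other than those in (U2). Throughout, $c$ and $C$ denote positive absolute constants, whose values may change.

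THEOREM A. *For all $m\ge2$ and $1\le p\le m+1$ there is a $(p,m)$-universal polynomial in three variables of degree at most $m^C$.*

Two variables do not suffice in general, since they give only planar graphs. With more variables the degree can be lowered to four.

THEOREM B. *For all $m\ge2$, $1\le p\le m+1$ and $d\ge4$ there is a $(p,m)$-universal polynomial of degree at most $d$ in at most $C(1+\log m/\log d)$ variables. In particular, there is a $(p,m)$-universal quartic in at most $C\log m$ variables.*

Bézout's theorem gives $m\le(d-1)^n$. Hence the number of variables is optimal up to a constant factor, even for realizing a single graph. A polynomial of degree less than four satisfying A1 has only one critical point.

COROLLARY C. *For large $n$, the number of non-isomorphic graphs $\Gamma(f,I)$, where $f$ is a quartic on $\mathbb R^n$ and A1–A4 hold, lies between $2^{2^{cn}}$ and $2^{2^{Cn}}$. The lower bound is attained within a single family $f(x_1,\dots,x_{n-1},\mu x_n)$, $\mu>0$.*

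Thus a quartic with only $O(\log^4m)$ coefficients can carry an arbitrary graph with $m$ edges. The graph is stored in the ternary digits of $\lambda/(1+\lambda)$, and the descent flow reads these digits. Our polynomials are specially built and very badly conditioned; we make no claim about typical functions.

REMARK. It is classical that local changes of a gradient-like field can move attaching spheres [7]. This uses a separate modification for each branch, whereas here one constant controls all branches. The effect of mass weighting on reaction paths was examined numerically by Walsh and Wales [11], who found similar paths in their examples. Rachinskii [9] realizes transition graphs of hysteresis models by planar potentials with one parameter, the potential depending on the graph. Cardona, Miranda and Peralta-Salas [3] construct a Turing complete gradient field on the plane. We know of no earlier result in which one function and one scale factor yield all connected graphs of a given size.

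Several of our devices are borrowed. Coding by a Cantor set appears in Moore [8], and simulating a map by alternating phases of a flow in Branicky [2]. Bournez and Pouly [1] let a fixed polynomial differential equation, not required to be a gradient, read data from real parameters. Quadratic sequences with distinct differences go back to Erdős and Turán [4]. Lowering the degree by auxiliary variables is standard [10], but we must do it without creating critical points.

## 2. Construction of the function

Choose $M=2^k$ with $M_0m^{100}\le M<2M_0m^{100}$, where $M_0$ is a sufficiently large absolute constant. The symbol $o(1)$ refers to $M_0\to\infty$, uniformly in $p$ and $m$. Put
$$\kappa=M^{1/4},\qquad\varepsilon=\exp(-M^{1/2}).$$
A quantity is *negligible* if it is $O(\exp(-cM^{2/3}))$. It remains negligible after multiplication by $M^C/\varepsilon$.

We first build a step function from the Newton–Schulz iteration. Let $g(u)=(3u-u^3)/2$, let $g_k$ be its $k$-th iterate, and set
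$$H(u)=\tfrac12+\tfrac12\,g_k\!\left(\frac u{100m}\right),\qquad\rho(u)=u^{20}H(u).$$

LEMMA 2.1. *On $[-100m,100m]$ we have $0\le H\le1$ and $H'\ge0$, and the derivatives of $H$ of order at most three are $O(M^C)$. On $|u|\ge M^{-1/8}$, the difference $H-\mathbf 1_{u>0}$ is negligible in $C^2$. On the whole interval, $\rho-u_+^{20}$ is $o(1)$ in $C^2$, where $u_+=\max(u,0)$.*

*Proof.* The odd map $g$ is increasing from $[-1,1]$ onto itself. Since
$$1-g(u)^2=(1-u^2)^2(1-u^2/4),$$
we have $1-g_k(u)^2\le(1-u^2)^M\le e^{-Mu^2}$. Hence $|H-\mathbf 1_{u>0}|\le\exp(-cM^{3/4}/m^2)$ for $|u|\ge M^{-1/8}$. Markov's inequality gives the statements on derivatives, because $\deg H=3^k\le M^2$.

The chain rule also gives $|g_k'|\le(3/2)^k$ and $|g_k''|\le4(9/4)^k$. So on $|u|\le M^{-1/8}$ the $C^2$ norm of $\rho$ is $O(M^{2-18/8})=o(1)$. Elsewhere $\rho-u_+^{20}$ is negligible in $C^2$. $\square$

Next define real polynomials $E_1,E_2,\Pi$ by
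$$E_1(\varphi)+iE_2(\varphi)=\left(1+\frac{2\pi i\varphi}M\right)^M,\qquad\Pi(\varphi)=H(E_1(\varphi))\,\frac d{d\varphi}H(E_2(\varphi)).$$
For $|\varphi|\le100m^3$, the polynomials $E_1,E_2$ differ from $\cos2\pi\varphi,\sin2\pi\varphi$ by $O(M^{-1/2})$ in $C^3$.

LEMMA 2.2. *In this range, $\Pi$ is negligible at distance at least $1/100$ from $\mathbb Z$. On each interval $[l-\frac1{100},l+\frac1{100}]$, $l\in\mathbb Z$, it is nonnegative, and its integral is 1 up to a negligible error.*

*Proof.* The factor $H'(E_2)$ is negligible at distance at least $1/100$ from $\frac12\mathbb Z$. The factor $H(E_1)$ is negligible near $\frac12+\mathbb Z$. On the interval around $l$, the value $H(E_1)$ is negligibly close to 1, and $E_2$ increases from below $-1/20$ to above $1/20$. $\square$

Our variables are $(t,x,y)$. We work in the boxes
$$B=[2,6m+4]\times[-10,10]^2,\qquad B'=[3,6m+3]\times[-8,8]^2 .$$
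The critical points will come from
$$a(t)=\rho\big(2E_1(t/6)-1\big),\qquad b(y)=\rho(1-y^2),\qquad\zeta(t)=1-2H(t-6\nu-3).$$
The functions $a,b$ are nonnegative on $B$. They are $o(1)$-close in $C^2$ to
$$a_0(t)=\big(2\cos(\pi t/3)-1\big)_+^{20},\qquad b_0(y)=(1-y^2)_+^{20}.$$
Moreover, $a$ is negligible in $C^2$ at distance at least $5/4$ from $6\mathbb Z$, and $b$ is negligible in $C^2$ for $|y|\ge5/4$.

For $1\le j\le m$ we call $J_j=[6j-\frac32,6j+\frac32]$ the $j$-th *cell*. On $J_j$, the function $\zeta$ is negligibly close in $C^2$ to the constant $\zeta_j$, where $\zeta_j=1$ for $j\le\nu$ and $\zeta_j=-1$ for $j>\nu$.

Between the cells we place four kinds of *pulses*. With
$$\Phi(t)=t^2+(6m^2-1)t,\qquad\gamma(t)=H\Big(E_1\big(\tfrac{t-7/2}6\big)-\tfrac{\sqrt3}2\Big),$$
put
$$P_1=\tfrac16\Pi\big(\tfrac{t-2}6\big),\quad P_2=\tfrac16\Pi\big(\tfrac{t-5/2}6\big),\quad P_3=\gamma\,\Phi'\,\Pi(\Phi-\tfrac14),\quad P_4=\gamma\,\Phi'\,\Pi(\Phi-\tfrac34).$$
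Since $\Phi(\mathbb Z)\subset\mathbb Z$ and $0<\Phi'\le Cm^2$, the last factors in $P_3,P_4$ are negligible unless $t$ has distance at least $c/m^2$ from $\mathbb Z$. At such $t$, the factor $\gamma$ is negligibly close to the indicator function of $\bigcup_j(6j+3,6j+4)$.

Lemma 2.2 now gives the following description. All $P_i$ are negligible outside a family of disjoint intervals, called *windows*, which avoid the cells. On each window one $P_i$ is nonnegative with integral 1, up to a negligible error, and the others are negligible. Between $J_j$ and $J_{j+1}$ the windows occur in the order
$$1,\ 2,\ \underbrace{(3,4),\dots,(3,4)}_{n_j\text{ pairs}},\qquad n_j=\Phi(6j+4)-\Phi(6j+3)=6m^2+12j+6 .$$
Consequently, for $1\le i<j\le m$, the number of pairs $(3,4)$ between $J_i$ and $J_j$ is
$$N_{ij}=6m^2(j-i)+6(j^2-i^2).\tag{1}$$
These numbers are even and exceed $6m^2$. They are also *pairwise distinct*: as $0<j^2-i^2<m^2$, the number $N_{ij}$ determines both $j-i$ and $j^2-i^2$.

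With $\chi_0=H(y+\frac14)-H(y-2)$ and $\chi_1=1-H(y+\frac14)$, the pulses act through the potentials
$$\begin{aligned}
G_1&=\tfrac\kappa2\big[\chi_0\,(x^2+y^2)+\chi_1\,((x-\tfrac23)^2+(y+1)^2)\big],\\
G_2&=\tfrac\kappa2\big[\chi_0\,(x+y-1)^2+\chi_1\,(x+y)^2\big],\\
G_3&=\tfrac\kappa2\,\big(y-6H(x)\big)^2,\\
G_4&=-\tfrac{\log3}2\,\big(x+1-2H(y-3)\big)^2 .
\end{aligned}$$
Altogether, we define
$$F_0=-t+a(t)b(y)\big(x^2+1000\,\zeta(t)\big)+\rho(t-6m-2)(1+x^2+y^2)+\varepsilon\sum_{i=1}^4P_i(t)G_i(x,y).$$
To control the behavior outside $B$, let $u_1=(t-3m-3)/(3m+\frac12)$, $u_2=x/9$, $u_3=y/9$, and put
$$F=F_0+u_1^D+u_2^D+u_3^D+\text{const}.$$

LEMMA 2.3. *The constant and the exponent $D=2^\ell\le M^C$ can be chosen so that:*

(a) *$F>0$ and $\deg F_0<D$. In particular, A1 holds.*

(b) *Each $u_i^D$ is negligible in $C^2$ when its variable lies in the corresponding side of $B'$.*

(c) *All critical points of $F$ lie in the interior of $B$, and the outward derivative of $F$ is positive on every face of $B$.*

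(d) *$F=L\circ Q_\ell\circ\dots\circ Q_1$, where $L$ is affine, each $Q_i$ is a polynomial map of degree at most 2 with values in $\mathbb R^{n_0}$, and $n_0$ is an absolute constant.*

*Proof.* We obtain $H,H'$ by iterating $(u,u')\mapsto(g(u),g'(u)u')$ a total of $k$ times. We obtain $E_1,E_2$ and their derivatives in the same way from the complex map $(z,z')\mapsto(z^2,2zz')$. The formula for $F_0$ uses a bounded number of such evaluations and of arithmetic operations.

Hence $F_0$ is a component of a composition of $\ell_0=O(\log M)$ quadratic maps in a bounded number of variables, with coefficients bounded by $M$. By induction, $\deg F_0\le d_0:=2^{\ell_0}\le M^C$, and the coefficients of $F_0$ have absolute sum at most $\exp(M^C)$.

For $\ell>\ell_0$, we pad this composition with identity maps and compute the $u_i^D$ alongside it by repeated squaring. This gives (d), and a large additive constant gives (a). In (b) we have $|u_i|\le1-1/(7m)$, so $M\le D\le M^C$ suffices.

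Outside the interior of $B$ we have $U:=\max_i|u_i|\ge1+1/(7m)$ and $|\nabla F_0|\le\exp(M^C)U^{d_0}$. One partial derivative of $\sum u_i^D$ has modulus at least $DU^{D-1}/(9m)$. This exceeds $|\nabla F_0|$ if $D$ is at least a sufficiently large fixed power of $M$. On a face of $B$ we have $U\le10/9$, while the corresponding $|u_i|$ is at least $1+1/(7m)$. The same comparison therefore proves the rest of (c). $\square$

On $(0,1)$ the function $|a_0'|$ has a logarithm with negative second derivative, and it vanishes at both ends. Let $s_*$ be its maximum point; then $|a_0'(s_*)|\ge1$ by the mean value theorem. The equation $|a_0'(s)|=1/1000$ has exactly two solutions $s_1<s_*<s_2$ in $(0,1)$, and both are simple.

LEMMA 2.4. *The function $F$ satisfies* (U1). *Its critical points lie within $o(1)$ of the following points $(t,0,0)$:*

- *for $1\le j\le\nu$: index 1 at $t=6j-s_2$, and index 2 at $t=6j-s_1$;*
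- *for $\nu<j\le m$: a minimum $v_j$ at $t=6j+s_1$, and index 1 at $t=6j+s_2$;*
- *a minimum $v_{m+1}$ at $t=6m+2+20^{-1/19}$.*

*Proof.* On $B$, the function $F_0$ is $o(1)$-close in $C^2$ to
$$F_*=-t+\sum_{j=1}^m\mathbf 1_{J_j}(t)\,a_0(t)b_0(y)(x^2+1000\zeta_j)+(t-6m-2)_+^{20}(1+x^2+y^2).$$
Consider a critical point of $F$; it lies in $B$. We have $F_t<0$ for $t\le3$ and $F_t>0$ for $t\ge6m+3$. In between, $F_t=0$ forces one of two cases:

- $t$ lies in a cell and $a_0b_0\ge c$, so that $|y|<1$;
- $t-6m-2\ge c$.

In both cases $xF_x>0$ for $|x|\ge8$, and in the second case $yF_y>0$ for $|y|\ge8$. So the point lies in $B'$, where $F$ is $o(1)$-close in $C^2$ to $F_*$ plus a constant.

A critical point of $F_*$ in $J_j$ satisfies $a_0b_0>0$. Hence $x=y=0$ and $1000\zeta_ja_0'=1$. Its Hessian is
$$\operatorname{diag}\big(1000\zeta_ja_0'',\ 2a_0,\ -40000\,\zeta_ja_0\big).$$
This gives the first two items. The last summand of $F_*$ gives the third. All these points are nondegenerate and lie in the interior of $B'$. Up to translations and additive constants, $F_*$ consists of pieces of three fixed functions. Therefore the critical points persist, and no new ones appear, uniformly in $m$. $\square$

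## 3. How the metric selects the graph; proof of Theorem A

We use the metric
$$\mathcal S_\lambda=\operatorname{diag}(1,\varepsilon,\lambda\varepsilon),\qquad\tfrac12\le\lambda\le2 .$$
It becomes $\mathcal R_\lambda$ in the coordinates $(t,\sqrt\varepsilon\,x,\sqrt\varepsilon\,y)$. All estimates below are uniform in $\lambda$.

We will also use the following standard stability property.

(S) Let A1–A4 hold, and let $\Omega$ be a lower level set whose level exceeds all critical values. A vector field sufficiently $C^1$-close on $\Omega$ to the descent field has corresponding hyperbolic zeros in $\Omega$, with the same unstable dimensions, and no other zeros there. Its one-dimensional unstable manifolds end at the corresponding sinks.

Indeed, hyperbolic zeros, compact pieces of their unstable manifolds, and trapping neighborhoods of sinks all persist. The next lemma is a version of Ważewski's argument.

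LEMMA 3.1. *Let $\Omega$ be a compact convex polyhedron. Suppose that the descent flow crosses two disjoint faces $\Omega_+,\Omega_-$ strictly outward and all other faces strictly inward. Suppose that $\Omega$ contains exactly one critical point, which is nondegenerate of index 1. Then one of its branches leaves through $\Omega_+$ and the other through $\Omega_-$.*

*Proof.* The sets $U_\pm$ of points whose orbits first leave through $\Omega_\pm$ are disjoint, nonempty and open in $\Omega$. All other orbits in $\Omega$ converge to the critical point. By connectedness, $U_+$ has a relative boundary point, and its orbit is of the latter kind.

So orbits leaving through $\Omega_+$ pass arbitrarily close to the critical point, and hence accumulate on one of its branches. That branch must leave $\Omega$, since the function decreases along it. It cannot leave through $\Omega_-$, since $U_-$ is open. The same argument applies with the signs exchanged. $\square$

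LEMMA 3.2. *Write $s=t-6j$ in the cell $J_j$.*

(a) *An orbit entering at $s=-\frac32$ with $|x|\le2$ and $5\le y\le7$ reaches $s=\frac32$ with a negligible change of $(x,y)$.*

(b) *Let $j>\nu$. An orbit entering with $|x|\le\frac32$ and $|y|\le\frac14$ converges to $v_j$. One branch of the transition point in $J_j$ converges to $v_j$. The other reaches $s=\frac32$ with $|x|\le1.1$ and $|y|\le\frac18$.*

(c) *Let $j\le\nu$. Both branches of the transition point in $J_j$ reach $s=\frac32$ with $|x|\le1.1$ and $0.4\le|y|\le1.6$, and with opposite signs of $y$.*

*Proof.* Put $A=x^2+1000\zeta_j$. On $J_j\times[-8,8]^2$ the flow is
$$\dot t=1-a_0'b_0A+o(1),\qquad\dot x=-\frac{2abx}\varepsilon+\text{negl.},\qquad\dot y=-\frac{ab'A}{\lambda\varepsilon}+\text{negl.}\tag{2}$$
For $|y|\ge5/4$, both $b$ and $b'$ are negligible. This proves (a).

Set $X=|x|-s/100$ and $Y_\pm=|y|\pm s/100$. For $|x|,|y|\le2$ we claim:

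1. $\dot X<0$ if $|x|\ge\frac12$.
2. For $\frac1{20}\le|y|\le\frac34$, we have $\dot Y_-<0$ if $j>\nu$, and $\dot Y_+>0$ if $j\le\nu$.
3. $\dot Y_-<0$ if $|y|\ge\frac54$.
4. $\dot t>0$ at $s=\pm\frac32$, and $\dot t<0$ at $s=-\zeta_js_*$ if $|y|\le\frac12$.

In claims 1 and 2, the main terms of $\dot x$ and $\dot y$ in (2) have the required weak signs, because $a,b\ge0$ and, in claim 2, $-b'\operatorname{sgn}y\ge c$. If $|a_0'b_0A|\le\frac12$, then $\dot t\ge\frac13$, and the term $s/100$ outweighs the negligible errors. Otherwise $a\ge c$ and $b\ge c$. Then the main term has modulus at least $c/\varepsilon$, while $\dot t$ is bounded.

Claim 3 follows as (a) did. For claim 4, note that $a_0'=0$ at $s=\pm\frac32$. At $s=-\zeta_js_*$ and $|y|\le\frac12$ we have $a_0'b_0A\ge996\,(3/4)^{20}>3$.

Now let $j>\nu$. The region
$$\{-\tfrac32\le s\le s_*,\ X\le1.9,\ Y_-\le0.4\}$$
is forward invariant, and $v_j$ is its only critical point. This proves the first statement of (b). Lemma 3.1 applies to
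$$\{s_*\le s\le\tfrac32,\ X\le1,\ Y_-\le0.1\},$$
with exit faces $s=s_*$ and $s=\frac32$. The branch leaving through $s=s_*$ enters the preceding region. This proves (b).

Let $j\le\nu$. Lemma 3.1 applies to
$$\{-\tfrac32\le s\le-s_*,\ X\le1,\ Y_+\le0.45\},$$
whose exit faces are the two parts of $Y_+=0.45$. So the branches enter different components of
$$\{|s|\le\tfrac32,\ X\le1,\ Y_+\ge0.45,\ Y_-\le1.5\}.$$
This region contains no critical point and can be left only through $s=\frac32$. This proves (c). $\square$

We turn to the intervals between consecutive cells. Let $\bar G_i$ be obtained from $G_i$ by replacing $H$ with $\mathbf 1_{u>0}$. It is piecewise quadratic, with discontinuities along some of the lines $x=0$, $y=-\frac14$, $y=2$, $y=3$. The *ideal flow of type $i$* is
$$x'=-\partial_x\bar G_i,\qquad y'=-\lambda^{-1}\partial_y\bar G_i .$$

LEMMA 3.3. *Let a descent orbit enter a window of type $i$ between two cells at the point $w=(x,y)$. Suppose that, for times in $[0,1]$, the ideal orbit of $w$ stays in $[-7,7]^2$ and at distance at least $1/20$ from the discontinuities of $\bar G_i$. Then the descent orbit leaves the window within $e^{-\kappa}$ of the ideal time-one image of $w$. In a gap between windows, or between a window and a cell, a point of $[-7,7]^2$ moves by at most $e^{-\kappa}$.*

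*Proof.* Between two cells, and for $|x|,|y|\le8$, we have $\dot t=1+O(\varepsilon M^C)$. Taking $t$ as the independent variable gives
$$\frac{dw}{dt}=-\sum_iP_i(t)\operatorname{diag}(1,\lambda^{-1})\nabla G_i(w)+O(\varepsilon M^C).$$
This proves the last statement. In a window, compare the solution with the ideal orbit at time $\int P_i\,dt$. Near that orbit, $\nabla G_i-\nabla\bar G_i$ is negligible, and $\nabla\bar G_i$ has Lipschitz constant $O(\kappa)$. Gronwall's inequality bounds the error by $e^{C\kappa}\varepsilon M^C\le e^{-\kappa}$. $\square$

Put $\delta=e^{-\kappa/2}$ and $\xi=\lambda/(1+\lambda)$. The ideal flows are affine on each piece. For bounded initial points, their time-one maps are as follows.

- **Type 1.** Points with $-\frac14<y<2$ go to $(0,0)+O(\delta)$. Points with $y<-\frac14$ go to $(\frac23,-1)+O(\delta)$. Points with $y>2$ are fixed.
- **Type 2.** Motion is parallel to $(\lambda,1)$, and points with $y>2$ are fixed. Points within $O(\delta)$ of $(0,0)$ go to $(\xi,1-\xi)+O(\delta)$. Points within $O(\delta)$ of $(\frac23,-1)$ go to $(\frac{2+\xi}3,-\frac{2+\xi}3)+O(\delta)$.
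- **Type 3.** The coordinate $x$ is fixed, and $y$ goes to $3+3\operatorname{sgn}x+O(\delta)$.
- **Type 4.** The coordinate $y$ is fixed, and $x$ goes to $3x-2\operatorname{sgn}(y-3)$.

Thus the first two pulses load $\xi$ into each new branch. Each pair $(3,4)$ then removes one ternary digit from $x$ and displays it in $y$.

*Proof of Theorem A.* Property (U1) and the degree bound were proved in Section 2. Let $\Gamma$ be a connected graph with $p$ nodes and $m$ edges. Choose a rooted spanning tree. Label the nodes $\nu+1,\dots,m+1$ so that every node other than the root has a smaller label than its parent.

For $\nu<i\le m$, let $\pi(i,0)$ be the parent of $i$. Number the $\nu$ edges outside the tree by $i=1,\dots,\nu$, and let $\pi(i,0),\pi(i,1)$ be the ends of edge $i$. In all cases $\pi(i,q)>\max(i,\nu)$.

Consider the branches that leave the cell $J_i$ by Lemma 3.2. Denote the one with $y>-\frac14$ by $(i,0)$ and, if $i\le\nu$, the other one by $(i,1)$. For $i>\nu$ the remaining branch ends at $v_i$. So it suffices to find $\lambda$ such that every branch $(i,q)$ converges to $v_{\pi(i,q)}$.

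Define digits $\sigma_n=\pm1$, $n\ge1$. For each branch $(i,q)$ and each $j$ with $i<j\le m$, put
$$\sigma_{N_{ij}-q}=\begin{cases}-1&\text{if }j=\pi(i,q),\\+1&\text{otherwise.}\end{cases}\tag{3}$$
These prescriptions do not conflict, because the numbers (1) are even and distinct. For all other $n$, put $\sigma_n=(-1)^{n+1}$. Let $\sigma_0=1$ and
$$\xi_n=2\sum_{r\ge1}\sigma_{n+r}3^{-r}\qquad(n\ge-1).$$
Then
$$\tfrac13\le|\xi_n|\le1,\qquad\operatorname{sgn}\xi_n=\sigma_{n+1},\qquad\xi_{n+1}=3\xi_n-2\sigma_{n+1},\qquad\xi_{-1}=\tfrac{2+\xi_0}3 .$$
Choose $\lambda=\xi_0/(1-\xi_0)$, so that $\xi=\xi_0$. The first $6m^2$ digits alternate. Hence $|\xi_0-\frac12|\le2\cdot3^{-6m^2}$, and $|\lambda-1|<2^{-m^2}$.

Follow a branch $(i,q)$ with $i<m$. After the two windows of types 1 and 2 that follow $J_i$, it has $x=\xi_{-q}+O(\delta)$. We claim that after $n\ge1$ pairs $(3,4)$ it has
$$x=\xi_{n-q}+o(1),\qquad y=3+3\sigma_{n-q}+o(1),\tag{4}$$
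for as long as it has entered every further cell with $y=6+o(1)$.

This follows by induction. By Lemma 3.2(a), such a cell changes $(x,y)$ negligibly. The windows of types 1 and 2 after that cell act ideally as the identity. The pairs $(3,4)$ act by the recursion for $\xi_n$. Along these ideal orbits the hypotheses of Lemma 3.3 hold.

It remains to bound the accumulated error. There are $O(m^3)$ windows, gaps and cells, and each adds $O(\delta)$. The error in $x$ is amplified only in windows of type 4, by the factor 3. The error in $y$ is reset in each window of type 3. The total error is therefore
$$O\big(m^3\,3^{Cm^3}\delta\big)=o(1),$$
since $\kappa\ge M_0^{1/4}m^{25}$. This proves (4).

Consequently, on reaching $J_j$ the branch has $y=3+3\sigma_{N_{ij}-q}+o(1)$. By (3), it passes through all cells with $j<\pi(i,q)$. If $j=\pi(i,q)\le m$, it enters $J_j$ with $y=o(1)$ and $|x|\le1+o(1)$. It then converges to $v_j$ by Lemma 3.2(b).

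If $\pi(i,q)=m+1$, which includes the case $i=m$, the branch reaches $t=6m+\frac32$ inside $B$. We have $F_t<0$ on this section of $B$. So $B\cap\{t\ge6m+\frac32\}$ is forward invariant by Lemma 2.3(c). Its only critical point is $v_{m+1}$, and the branch converges to it.

Hence A4 holds and $\Gamma(F,\mathcal S_\lambda)\cong\Gamma$. By (S), the same is true for nearby $\lambda$. The polynomial $F(t,x/\sqrt\varepsilon,y/\sqrt\varepsilon)$ does not depend on $\Gamma$, so it is $(p,m)$-universal. $\square$

## 4. Proofs of Theorem B and Corollary C

We use Fenichel's theorem [5, Theorem 9.1] in the following form. Let $V_\mu$ be a smooth family of vector fields such that $V_0$ vanishes on a submanifold $Z$. Suppose that, at each point of $Z$, the linearization of $V_0$ has $\operatorname{codim}Z$ eigenvalues with negative real part. Let $Z_0\subset Z$ be a compact domain. Then $Z_0$ has a neighborhood $U$ such that, for small $\mu>0$, there is a normally attracting, locally invariant manifold $Z_\mu$ with these properties:

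- it tends to $Z$ in $C^2$ near $Z_0$ as $\mu\to0$;
- it contains all zeros of $V_\mu$ in $U$;
- the restriction of $V_\mu/\mu$ to it tends in $C^1$ to the projection of $\partial_\mu V_\mu|_{\mu=0}$ onto $TZ$ along the stable directions.

LEMMA 4.1. *Let $h:\mathbb R^N\to\mathbb R$ be smooth and satisfy A1. Let $u$ be a smooth submersion on $\mathbb R^N$ whose zero set $Z$ is a graph over a coordinate subspace. Let $\mathcal R$ be a constant metric such that $(h|_Z,\mathcal R|_Z)$ satisfies A1–A4. Suppose that the critical points of all functions*
$$f_K=h+K|u|^2,\qquad K\ge1,$$
*lie in one compact set. Then, for large $K$, the pair $(f_K,\mathcal R)$ satisfies A1–A4. It has the same graph, and the same number of critical points of each index, as $(h|_Z,\mathcal R|_Z)$.*

*Proof.* After a linear change of coordinates we may take $\mathcal R=I$. Put $\mu=1/K$ and $V_\mu=-\nabla(|u|^2+\mu h)$. On $Z$, the linearization of $V_0$ is $-2(u')^Tu'$, where $u'$ is the Jacobian. It vanishes on $TZ$ and is negative definite on the normal space. The limiting field in Fenichel's theorem is therefore the descent field of $h|_Z$.

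Choose for $Z_0$ a large lower level set of $h|_Z$. The critical points of $f_K$ stay bounded and satisfy $|u|=O(1/K)$. For large $K$ they lie in $U$, and hence on $Z_\mu$. Now apply (S) on $Z_\mu$. Since the normal directions are attracting, they add nothing to the indices or to the unstable manifolds. Finally, $f_K\ge h$ gives A1. $\square$

*Proof of Theorem B.* For each of the finitely many graphs, fix a value of $\lambda$ as in Section 3. We modify $F$ in three steps. Each step preserves (U1) and the graphs belonging to these values. All parameters can be chosen simultaneously for this finite set.

*Step 1: homogenization.* Let $z=(z_0,t,x,y)$ and
$$\hat F(z)=z_0^DF(t/z_0,x/z_0,y/z_0).$$
By Lemma 2.3(a), this is a positive definite form of degree $D$. Put $h_1=\hat F+K_0(z_0-1)^2$. Euler's identity gives
$$z\cdot\nabla h_1=D\hat F+2K_0z_0(z_0-1).\tag{5}$$
The origin is not critical for $h_1$. So (5) shows that every critical point has $0<z_0<1$. Moreover, $(t,x,y)/z_0$ is then critical for $F$. Hence the critical points are bounded independently of $K_0$. Apply Lemma 4.1 with $u=z_0-1$ and the metrics $1\oplus\mathcal S_\lambda$, and fix a large $K_0$.

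*Step 2: controlling the intermediate values.* Replace each map $Q_i$ in Lemma 2.3(d) by the homogeneous quadratic map
$$(w^0,w)\mapsto\big((w^0)^2,\ (w^0)^2Q_i(w/w^0)\big).$$
Then $\hat F$ is a linear function $\hat L$ of the composition of these $\ell$ maps. Divide them into consecutive groups of at most $\lfloor\log_2d\rfloor-1$ maps. We obtain homogeneous maps $T_1,\dots,T_r$ of degree at most $d/2$, where
$$r\le C(1+\log m/\log d).$$
Put $W_0(z)=z$ and $W_j=T_j\circ W_{j-1}$. Each $W_j$ is homogeneous of some degree $D_j\ge1$, with $D_r=D$ and $\hat F=\hat L(W_r)$.

For $\eta>0$ let
$$h_2=h_1+\eta\sum_{j=0}^r|W_j|^2 .$$
The added terms contribute a nonnegative amount to (5). Thus $z\cdot\nabla h_2\ge D\hat F-K_0/2$, and the critical points of $h_2$ are bounded independently of $\eta$. By (S), a sufficiently small $\eta$ preserves (U1) and the graphs. Fix such an $\eta$.

*Step 3: lowering the degree.* Introduce vector variables $w_0=z,w_1,\dots,w_r$, and put
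$$h=\hat L(w_r)+K_0(z_0-1)^2+\eta\sum_{j=0}^r|w_j|^2,\qquad u_j=w_j-T_j(w_{j-1})\quad(1\le j\le r).$$
The quadratic function $h$ satisfies A1. The map $u=(u_1,\dots,u_r)$ is a submersion. Its zero set $Z$ is the graph $w_j=W_j(z)$, and $h|_Z=h_2$.

Use the constant metrics $1\oplus\mathcal S_\lambda\oplus\tau I$, where the last block belongs to $w_1,\dots,w_r$. In the coordinate $z$, the induced metric on $Z$ tends to $1\oplus\mathcal S_\lambda$ in $C^1$ on compact sets as $\tau\to0$. By (S), we can fix $\tau>0$ so that the graphs are unchanged.

The vector field $\mathcal E=\sum_jD_j\,w_j\cdot\partial_{w_j}$ satisfies $\mathcal Eu_j=D_ju_j$. For $f_K=h+K|u|^2$ we therefore have
$$\mathcal Ef_K\ \ge\ D\hat L(w_r)-\tfrac12K_0+2\eta\sum_{j=0}^r|w_j|^2 .$$
The right side is positive outside a compact set that does not depend on $K$. So Lemma 4.1 applies.

For large $K$, the polynomial $f_K$ satisfies (U1) and realizes all the chosen graphs. It has degree at most $d$ and $4+(n_0+1)r$ variables. A fixed rescaling of the variables, with $y$ placed last, turns our metrics into $\mathcal R_\lambda$. By (S), each graph occurs on an open interval around its chosen value of $\lambda$. $\square$

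*Proof of Corollary C.* A quartic in $n$ variables has at most $3^n$ nondegenerate critical points. There are at most $2^{2^{Cn}}$ graphs with at most $3^n$ nodes and edges.

For the lower bound, apply Theorem B with $d=4$, $m=\lfloor2^{cn}\rfloor$ and $p=m+1$, where $c$ is small. Add squares of further variables to obtain a quartic $f$ in exactly $n$ variables, keeping the rescaled variable last. Then
$$\Gamma(f,\mathcal R_\lambda)\cong\Gamma\big(f(x_1,\dots,x_{n-1},\lambda^{-1/2}x_n),\,I\big).$$
All trees with $p$ nodes occur. By Cayley's formula, for large $n$ there are at least $p^{p-2}/p!\ge2^m$ of them up to isomorphism. $\square$

REMARK. Suppose that, for quartics in $n$ variables satisfying A1–A4, the isomorphism class of $\Gamma(f,I)$ is determined by the signs of $s$ polynomials of degree at most $e$ in the coefficients of $f$. On the family in Corollary C, these become polynomials of degree at most $4e$ in $\mu$. They therefore take at most $8se+1$ sign patterns. Hence the product $se$ must be doubly exponential in $n$.

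## References

1. Bournez, O. and Pouly, A. (2020), A universal ordinary differential equation. *Logical Methods in Computer Science*, Vol. 16(1); arXiv:1702.08328.
2. Branicky, M.S. (1995), Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, Vol. 138, pp. 67–100.
3. Cardona, R., Miranda, E. and Peralta-Salas, D. (2021), Computability and Beltrami fields in Euclidean space. arXiv:2111.03559.
4. Erdős, P. and Turán, P. (1941), On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, Vol. 16, pp. 212–215.
5. Fenichel, N. (1979), Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, Vol. 31, pp. 53–98.
6. Floudas, C.A. and Jongen, H.Th. (2005), Global optimization: Local minima and transition points. *Journal of Global Optimization*, Vol. 32, pp. 409–415.
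7. Milnor, J. (1965), *Lectures on the h-Cobordism Theorem*. Princeton University Press.
8. Moore, C. (1991), Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity*, Vol. 4, pp. 199–230.
9. Rachinskii, D. (2015), Realization of arbitrary hysteresis by a low-dimensional gradient flow. arXiv:1506.03842.
10. Shor, N.Z. (1987), Class of global minimum bounds of polynomial functions. *Cybernetics*, Vol. 23, pp. 731–734.
11. Walsh, T.R. and Wales, D.J. (1997), Comparison of reaction pathways calculated by different algorithms for disilane and water trimer. *Zeitschrift für Physik D*, Vol. 40, pp. 229–235.
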